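# A Short Proof that Box Counting Is Hard but Approximable

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel $k_\wedge$ for generalized multiple-instance learning counts the boxes of a $d$-dimensional grid that meet both of two bags of at most $n$ points. Tao et al. showed that this count is #P-complete, and that it can be approximated to relative error $\epsilon$ with confidence $1-\delta$ in time $O(n^2d\ln(1/\delta)/\epsilon^2)$. Their proof quotes two substantial results: Valiant's theorem on monotone formulas, and Karp, Luby, and Madras's analysis of the self-adjusting coverage algorithm. We give a short proof that uses neither. Its main step is to attach a reward to each successful membership test so that all tests have the same expected reward. Both error bounds then follow from one convexity inequality, with no analysis of waiting times. The algorithm is unchanged, and the constant $8$ in its sample bound drops to $4+2\epsilon$.

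**Index Terms:** kernels, generalized multiple-instance learning, union of sets, self-adjusting coverage algorithm, fully polynomial randomized approximation schemes

## I. Introduction

Tao et al. [1] introduced the kernel $k_\wedge$ to make a generalization of Dietterich et al.'s multiple-instance model [2] usable in high dimensions. An example in this model is a bag of points, and each axis-parallel box supplies a binary feature recording whether the bag meets it. The inner product of two feature vectors is therefore the number of boxes that meet both bags. The problem of computing this number is called #BOXAnd.

Their main result has two parts. First, #BOXAnd is #P-complete [1, Theorem 3]. Second, the self-adjusting coverage algorithm, run for
$$S\ \ge\ 8(1+\epsilon)\,n^2\ln(2/\delta)/\epsilon^2$$
steps of cost $O(d)$ each, has relative error at most $\epsilon$ with probability at least $1-\delta$ [1, Theorem 7]. In both parts the work is done by a quoted theorem. Hardness comes from recognizing a special case as monotone DNF counting, which Valiant [3] proved #P-complete. The error bound is an instance of a theorem of Karp et al. [4].

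We prove both parts directly. Our contribution is the analysis of the algorithm. Suppose that a sampled element lies in $c$ of the $m$ sets whose union is being measured. A test against a random set succeeds with probability $c/m$. If a success earns $1/c$, then the test earns $1/m$ on average, *whatever the element is*. So the total earned can be added up either element by element or test by test, and in both cases the terms lie in $[0,1]$ and have a fixed mean. Comparing the two sums proves the theorem.

Section II fixes notation, and Section III reviews earlier analyses. Section IV contains the proof. Section V applies the same tools to the other two similarity measures of Tao et al., and Section VI concludes.

## II. Notation and Definitions

Let $\mathcal X=\{0,\dots,s\}^d$. A *box* is a pair $b=(\ell,u)$ of points of $\mathcal X$ with $\ell\le u$ in every coordinate. It contains the points $p$ with $\ell\le p\le u$. Throughout, $P$ and $Q$ are nonempty bags (multisets) of at most $n$ points each, and points are counted with multiplicity. We write $B(p\wedge q)$ for the set of boxes containing both $p$ and $q$. Given $\langle\mathcal X,P,Q\rangle$, the problem #BOXAnd asks for
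$$k_\wedge(P,Q)=\Big|\bigcup_{p\in P,\,q\in Q}B(p\wedge q)\Big| .$$

*Definition 1:* A number $\hat Y$ is an *$\epsilon$-good approximation* of $W$ if $(1-\epsilon)W\le\hat Y\le(1+\epsilon)W$. A *fully polynomial randomized approximation scheme* (FPRAS) takes an instance and $\epsilon,\delta\in(0,1)$, runs in time polynomial in the instance size, $1/\epsilon$, and $1/\delta$, and returns an $\epsilon$-good approximation with probability at least $1-\delta$.

As in [1], #P-completeness refers to polynomial-time oracle reductions, and the running times of approximation algorithms count an arithmetic operation or the choice of a uniform random integer as one step.

We use two standard facts.

1. #3SAT, the problem of counting the satisfying assignments of a CNF formula with at most three literals per clause, is #P-complete. This is the counting form of the Cook–Levin theorem [5].
2. Given $m$ positive weights, after $O(m)$ preprocessing one can draw an index with probability proportional to its weight in constant time. This is the alias method [6], [7]. We need it only to save the logarithmic cost of a binary search.

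## III. The Union of Sets Problem

Let $B_1,\dots,B_m$ be nonempty finite sets, and let $W$ be the size of their union. Define
$$U=\{(b,i)\mid b\in B_i\},\qquad c(b)=|\{i\mid b\in B_i\}|,\qquad \mu=W/|U| .$$
To *draw an element* means to choose $(b,i)$ uniformly from $U$ and keep $b$. Each $b$ in the union is drawn with probability $c(b)/|U|$, so
$$\mathrm E\left[\frac1{c(b)}\right]=\sum_b\frac{c(b)}{|U|}\cdot\frac1{c(b)}=\mu . \tag{1}$$
Since $|U|=\sum_i|B_i|$ is known, it suffices to estimate $\mu$. This approach is due to Karp and Luby [8]. Their basic estimator has a short analysis, but for #BOXAnd it gives a running time cubic in $n$ [1].

Karp et al. [4] obtained a running time linear in $m$ with the self-adjusting algorithm of Table I. Their proof studies the waiting time $\tau$ between successful tests, which is an unbounded mixture of geometric variables. Two separate lemmas show that, for $0\le\lambda\le1/2$,
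$$\mathrm E\big[e^{\lambda\tau/m}\big]\le e^{(\lambda+2\lambda^2)\mu}\qquad\text{and}\qquad \mathrm E\big[e^{-\lambda\tau/m}\big]\le e^{-(\lambda-\lambda^2)\mu}.$$
Two corollaries bound the tails of a sum of waiting times, and a final argument converts these into bounds on the number of successes. Bringmann and Friedrich [9, Section 2.4] lay out this proof and extend it to inexact oracles.

More recent work changes the algorithm. Meel et al. [10] give a streaming algorithm whose running time has additional logarithmic factors. Burkhardt et al. [11], working with DNF formulas, point out that the unboundedness of $\tau$ prevents the use of a standard stopping rule. They redesign each trial to return one bit, so that Chernoff bounds give the accuracy. The running time then needs its own analysis, and their bound holds in expectation with an additional factor $\log(2/\mu)$. We show that bounded variables already suffice for the original algorithm, whose number of steps is fixed in advance.

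**TABLE I.** The self-adjusting coverage algorithm of Karp et al. [4]. This is Table II of [1], written as a single loop.

```
1: Given a positive integer S
2: N ← 0; draw an element b
3: for t = 1 to S do
4:    choose j uniformly from {1, ..., m}
5:    if b ∈ B_j then N ← N + 1 and draw a fresh element b
6: end for
7: return Ŷ = S·|U| / (m·N)
```

If $N=0$, we regard the output as $\hat Y=\infty$, which counts as a failure.

## IV. The Box Counting Problem #BOXAnd

### A. Hardness Result for #BOXAnd

We reduce directly from #3SAT. The reduction uses the familiar device of replacing a variable by a block of copies so that the largest solutions dominate the count (see, e.g., Roth [12]).

**Theorem 1:** #BOXAnd is #P-complete, even when $s=1$ and $|P|=1$.

*Proof:* A box is specified uniquely by its corners and can be checked against $P$ and $Q$ in polynomial time, so the problem is in #P.

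Let $F$ be a 3-CNF formula with $v\ge1$ variables. Give each of its $2v$ possible literals a block of $2v$ coordinates, and set $d=4v^2$, $\mathcal X=\{0,1\}^d$, and $P=\{\vec0\}$. The boxes containing $\vec 0$ are the $2^d$ pairs $(\vec0,u)$. Say that a literal is *on* if $u$ is nonzero somewhere in its block.

Call a set of literals *forbidden* if it is $\{x,\neg x\}$ for a variable $x$, or if it consists of the negations of the literals of a clause. For each forbidden set and each way of picking one coordinate from the block of each of its literals, put the indicator vector of the picked coordinates into $Q$. This adds at most $(2v)^3$ points per forbidden set.

The box $(\vec0,u)$ misses $Q$ exactly when no forbidden set is entirely on. This says that the literals that are on form a partial assignment falsifying no clause. Let $a_k$ be the number of such partial assignments that set exactly $k$ variables. Each arises from $M^k$ vectors $u$, where $M=4^v-1$. Hence
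$$2^d-k_\wedge(P,Q)=\sum_{k=0}^v a_kM^k .$$
Since $\sum_{k<v}a_k<3^v\le M$, the terms with $k<v$ total less than $M^v$. So the number of satisfying assignments of $F$ is $a_v=\lfloor(2^d-k_\wedge(P,Q))/M^v\rfloor$. ∎

### B. An FPRAS for #BOXAnd

Besides Markov's inequality, we need only the usual first step in the proof of the Chernoff–Hoeffding bound [13].

**Lemma 2:** Let $X_1,\dots,X_k$ take values in $[0,1]$, and suppose that each has conditional mean $a$ given the preceding ones. Then for every $z>0$,
$$\mathrm E\big[z^{X_1+\dots+X_k}\big]\le e^{ka(z-1)} .$$

*Proof:* By convexity, $z^x\le1+(z-1)x$ for $x\in[0,1]$. So the conditional mean of each factor $z^{X_t}$ is at most $1+a(z-1)\le e^{a(z-1)}$. Remove the factors one at a time, starting with the last. ∎

**Theorem 3:** Let $\epsilon>0$ and $0<\delta<1$. If
$$S\ge(4+2\epsilon)(1+\epsilon)\,m\ln(2/\delta)/\epsilon^2,$$
then the output $\hat Y$ of Table I is an $\epsilon$-good approximation of $W$ with probability at least $1-\delta$.

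*Proof:* Put $y=S/m$, so that $\hat Y/W=y/(\mu N)$. Draw an infinite sequence $\mathbf b=(b_1,b_2,\dots)$ of independent elements in advance, and let the algorithm use them in order. Define
$$A_r=\frac1{c(b_1)}+\dots+\frac1{c(b_r)},\qquad A_0=0 .$$

Let a step with current element $b$ earn $1/c(b)$ if its test succeeds, and $0$ otherwise. The $S$ steps together earn exactly $A_N$. Given $\mathbf b$ and all earlier steps, the expected earning of a step is
$$\frac{c(b)}m\cdot\frac1{c(b)}=\frac1m .$$
Thus Lemma 2, applied conditionally on $\mathbf b$ with $1/z$ in place of $z$, gives $\mathrm E[z^{-A_N}\mid\mathbf b]\le e^{y(1/z-1)}$. For a fixed integer $r\ge0$, the sum $A_r$ is determined by $\mathbf b$, and by (1) its terms are independent with mean $\mu$. A second application of Lemma 2 therefore gives
$$\mathrm E\big[z^{A_r-A_N}\big]\ \le\ e^{y(1/z-1)}\,\mathrm E\big[z^{A_r}\big]\ \le\ e^{y(1/z-1)+r\mu(z-1)} . \tag{2}$$

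This inequality controls both tails.

- For $z>1$, take $r=\lfloor y/(\mu z^2)\rfloor$. The event $\hat Y\ge z^2W$ is the event $N\le r$.
- For $0<z<1$, take $r=\lceil y/(\mu z^2)\rceil$. The event $\hat Y\le z^2W$ is the event $N\ge r$.

In either case the event implies $z^{A_r-A_N}\ge1$, and the choice of $r$ gives $r\mu(z-1)\le y(z-1)/z^2$. By (2) and Markov's inequality, the event has probability at most
$$\exp\left(y\,\frac{1-z}{z}+y\,\frac{z-1}{z^2}\right)=\exp\left(-\frac{y\,(z^2-1)^2}{z^2(1+z)^2}\right). \tag{3}$$
Take $z^2=1+\epsilon$ and $z^2=1-\epsilon$. The latter is needed only if $\epsilon<1$, since $\hat Y>0$. For both choices, $z^2\le1+\epsilon$ and $(1+z)^2\le2+2z^2\le4+2\epsilon$. So (3) is at most $\delta/2$ for each tail. ∎

To approximate #BOXAnd, run Table I on the $m=|P||Q|\le n^2$ sets $B(p\wedge q)$. This is precisely the algorithm in Table III of [1].

**Theorem 4:** Let $0<\epsilon\le2$ and $0<\delta<1$. If $S\ge8(1+\epsilon)n^2\ln(2/\delta)/\epsilon^2$, then
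$$\Pr\big[(1-\epsilon)\,k_\wedge(P,Q)\le\hat Y\le(1+\epsilon)\,k_\wedge(P,Q)\big]\ge1-\delta .$$
With the least such $S$, the algorithm is an FPRAS for #BOXAnd with worst-case running time $O(n^2d\ln(2/\delta)/\epsilon^2)$.

*Proof:* The probability bound follows from Theorem 3, because $m\le n^2$ and $4+2\epsilon\le8$.

A box $(\ell,u)$ lies in $B(p\wedge q)$ exactly when $0\le\ell_i\le\min(p_i,q_i)$ and $\max(p_i,q_i)\le u_i\le s$ for every $i$. So $B(p\wedge q)$ is a product of $2d$ integer intervals. In time $O(d)$ we can compute its size, sample it uniformly, or test membership in it. Computing all the sizes and building an alias table takes time $O(n^2d)$. To draw an element, we pick a pair $(p,q)$ with probability $|B(p\wedge q)|/|U|$ and then a uniform box of $B(p\wedge q)$. Each of the $S$ steps therefore takes time $O(d)$. ∎

Theorems 1 and 4 together are the main result of [1].

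### C. Discussion

The algorithm never computes $c(b)$, so the earnings exist only in the analysis. Equation (1), and the fact that an element is tested $m/c(b)$ times on average, already underlie the work of Karp et al. Trading a sum of identically distributed geometric variables for a count of successes is also standard [14]. The obstacle here is that the success probability changes from one element to the next. Weighting successes by $1/c(b)$ removes that dependence even after the entire sequence of elements has been fixed, which is why the two estimates in (2) multiply. To our knowledge, this analysis of the algorithm is new.

Tao et al. leave the range of $\epsilon$ implicit. Theorem 4 includes the usual range $0<\epsilon<1$, and some upper limit is necessary. For fixed $n$ and $\delta$ and large enough $\epsilon$, their bound permits $S=1$. With $\mathcal X=\{0,1\}^2$, $P=\{(0,0)\}$, and $Q=\{(1,0),(0,1)\}$, a single step gives $N=0$ with probability $1/4$. Theorem 3 holds for every $\epsilon>0$.

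## V. The Normalized and Count-Based Kernels

Tao et al. also study $k_{\wedge/\vee}=k_\wedge/k_\vee$, where $k_\vee(P,Q)$ counts the boxes that meet $P\cup Q$. Theorem 3 approximates $k_\vee$ when applied to the at most $2n$ sets $B(p\wedge p)$ with $p\in P\cup Q$. Estimating the numerator and the denominator with parameters $\epsilon/3$ and $\delta/2$ gives an FPRAS for the ratio.

Their count-based kernel is $k_{\min}(P,Q)=\sum_b\min(|P_b|,|Q_b|)$, where $P_b$ is the bag of points of $P$ that lie in $b$. They approximate it in time $O(n^5d\ln(n/\delta)/\epsilon^2)$ by treating each pair $(p,q)$ separately [1, Theorem 12]. Sampling their statistic from all of $U$, in the manner of Karp and Luby, is shorter and faster.

**Theorem 5:** Computing $k_{\min}$ is #P-complete, and it has an FPRAS with running time $O(n^2d\ln(2/\delta)/\epsilon^2)$.

*Proof:* The function counts the pairs $(b,i)$ with $1\le i\le\min(|P_b|,|Q_b|)$, so it is in #P. It equals $k_\wedge$ when $|P|=1$, so Theorem 1 gives hardness.

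Draw a box $b$ as in Theorem 4. Since $c(b)=|P_b||Q_b|$, the variable
$$X=\frac1{\max(|P_b|,|Q_b|)}=\frac{\min(|P_b|,|Q_b|)}{c(b)}$$
has mean $a=k_{\min}(P,Q)/|U|$. Also $X\in[1/n,1]$, so $a\ge1/n$. Output $|U|$ times the average of $R=\lceil3n\ln(2/\delta)/\epsilon^2\rceil$ independent copies of $X$. By Lemma 2 and Markov's inequality with $z=1\pm\epsilon$, each tail has probability at most
$$e^{-Ra(z\ln z-z+1)}\le e^{-Ra\epsilon^2/3}\le\delta/2 .$$
Each copy takes time $O(nd)$ after $O(n^2d)$ preprocessing. ∎

## VI. Conclusions

We proved the hardness and approximability of #BOXAnd with the algorithm and running time of Tao et al. and a smaller sample bound. Hardness takes one reduction from #3SAT. The approximation guarantee comes from adding up one reward in two ways. Since Theorem 3 uses nothing about boxes, it applies equally to DNF counting and to the other uses of the self-adjusting coverage algorithm for unions of finite sets.
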